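# Sharp discretization rates for a two-phase energy design problem in the $N$-dimensional cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two isotropic conductors are to be arranged in the unit cube of $\mathbb R^N$, $N\ge2$, so as to maximize the energy produced by a bounded source of bounded variation. The volume of the poorer conductor is limited. We estimate the loss in the optimal value when the design must be constant on cells of diameter $r$. For the original problem the loss is $O(r^{2/3})$, with no assumption on the optimal designs. For the relaxed problem it is $o(r)$, and it is $O(r^{4/3})$ if some optimal proportion has bounded variation. None of these three bounds can be improved on Cartesian grids. For the energy cost, this extends to every dimension the one-dimensional estimates of Casado-Díaz, Castro, Luna-Laynez and Zuazua, and shows that their best exponents fail as soon as $N\ge2$.

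**Key words.** Optimal design, two-phase materials, relaxation, laminates, error estimates, finite elements.

**AMS subject classification.** 49M25, 49J45, 65N15.

## 1 Introduction

This paper concerns the accuracy with which an optimal mixture of two conductors can be reproduced on a prescribed mesh. Except in Section 7, we assume

$$\Omega=(0,1)^N,\quad N\ge2,\quad 0<\alpha<\beta,\quad 0<\kappa<1,\quad f\in L^\infty(\Omega)\cap BV(\Omega).\tag{1.1}$$

Let $\mathcal U$ be the family of measurable sets $\omega\subset\Omega$ with $|\omega|\le\kappa$. Put $a_\omega=\alpha\chi_\omega+\beta(1-\chi_\omega)$, and let $u_\omega\in H^1_0(\Omega)$ solve $-\operatorname{div}(a_\omega\nabla u_\omega)=f$. The design problem is

$$I=\inf_{\omega\in\mathcal U}\mathcal J(\omega),\qquad \mathcal J(\omega)=-\int_\Omega a_\omega|\nabla u_\omega|^2dx.\tag{1.2}$$

The infimum need not be attained, and one relaxes the problem by admitting composites ([1], [13]). Let $\mathcal K(p)$ be the set of effective matrices of mixtures containing a proportion $p$ of the material $\alpha$. A relaxed control is a measurable pair $(\theta,A)$ with $0\le\theta\le1$, $\int_\Omega\theta\le\kappa$ and $A\in\mathcal K(\theta)$ a.e. Its cost is $\hat{\mathcal J}(\theta,A)=-\int_\Omega A\nabla u\cdot\nabla u$, where $u\in H_0^1(\Omega)$ solves $-\operatorname{div}(A\nabla u)=f$. The minimum of $\hat{\mathcal J}$ is $I$.

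Consider a finite partition of $\Omega$ into measurable cells of positive measure and diameter at most $r\le1$. Let $\mathcal U^r$ consist of the unions of cells that belong to $\mathcal U$, and let $\hat{\mathcal U}^r$ consist of the relaxed controls that are constant on each cell. The two discretization errors are

$$e_r=\min_{\mathcal U^r}\mathcal J-I,\qquad \hat e_r=\min_{\hat{\mathcal U}^r}\hat{\mathcal J}-I,\qquad 0\le\hat e_r\le e_r .$$

Casado-Díaz, Castro, Luna-Laynez and Zuazua [5, Theorems 2.6 and 2.7] estimated these errors for $N=1$ and general integral costs. They proved $\hat e_r=o(r)$, and $\hat e_r=O(r^2)$ for a bounded source and an optimal proportion in $BV$. They also proved $e_r=O(r^{1/2})$, with exponents arbitrarily close to $1$ for smooth data and costs independent of $u$. They tested the sharpness of these bounds on the cost (1.2). For $N\ge2$ they state convergence without a rate, following [7], and point out that this does not decide which discretization is better [5, Remark 8.5].

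We settle that question for problem (1.1)–(1.2).

- On every partition, $e_r\le Cr^{2/3}$. On Cartesian grids the reverse inequality holds whenever the optimal flux is not curl free, in particular for $f=1$.
- On every partition, $\hat e_r=o(r)$, and $\hat e_r\le Cr^{4/3}$ if some optimal proportion is in $BV$. Examples on Cartesian grids show that both bounds are optimal.
- The upper bounds persist when the state is computed by $P_1$ elements on the shape-regular mesh that carries the design.

We do not treat other domains or general costs when $N\ge2$. For $N=1$, Section 7 records that a known rounding procedure gives $e_r=O(r)$ for all the costs of [5].

The convex form of the relaxed problem and its optimality conditions are due to Murat and Tartar [13]. Sobolev regularity of the optimal flux is known from Carstensen and Müller [3] and Casado-Díaz [4]. The latter paper also shows that the optimal proportion is more regular in the directions orthogonal to the flux, an idea on which Section 5 depends. Discretizations of convex relaxed design problems are analyzed by Bartels and Carstensen [2] and by Casado-Díaz, Conca and Vásquez-Varas [6]. The paper [6], which treats the $p$-Laplacian version of the relaxed problem, is the closest to ours, and we claim no novelty for a first-order bound in the relaxed case.

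The exponent $2/3$ is familiar from problems with a small surface energy (Kohn and Müller [10], Kohn and Wirth [11]). That a mesh can act as a surface energy is known from Chipot and Müller [9] and Lorent [12]. Those works have constant macroscopic fields. Here the optimal proportion is only known to be measurable, and the sharp rate requires layers whose period is comparable to the length on which the smoothed proportion varies. To our knowledge, the rates $r^{2/3}$ and $r^{4/3}$ and the three lower bounds are new.

**Notation.**

- Put $\mu=1/\alpha-1/\beta$ and $\rho(p)=1/\beta+\mu p$, so that $1/\rho(p)$ is the harmonic mean of the conductivities.
- We use two classical properties of $\mathcal K(p)$, see [1]. It is a compact set of symmetric matrices with eigenvalues in $[1/\rho(p),\beta]$. For each $\xi\in\mathbb R^N$ it contains a simple laminate $A$ with $A\xi=\xi/\rho(p)$.
- Integrals without a domain are over $\Omega$. The positive constants $C,c$ may depend on the data (1.1), but not on the partition or on the length scales introduced below.

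## 2 Error estimates for the two discretizations

### 2.1 Main results

**Theorem 2.1.** *Under (1.1), $\hat e_r=o(r)$ as $r\to0$, uniformly over the partitions. If the relaxed problem has a solution $(\theta_0,A_0)$ with $\theta_0\in BV(\Omega)$, then*
$$\hat e_r\le Cr^{4/3}.$$

**Theorem 2.2.** *Under (1.1), every partition satisfies*
$$e_r\le Cr^{2/3}.$$

### 2.2 Optimality

By the *Cartesian grid* we mean the partition into cubes of side $r$, with $1/r\in\mathbb N$. The factor $\sqrt N$ between side and diameter only affects constants. All relaxed solutions have the same flux $\sigma=A_0\nabla u_0$, and $\sigma\in H^1(\Omega)^N$; see Section 3.

**Theorem 2.3.** *Assume (1.1) and $\operatorname{curl}\sigma\not\equiv0$. On Cartesian grids, for all small $r$,*
$$c\,r^{2/3}\le e_r\le Cr^{2/3}.$$
*The hypothesis on $\sigma$ holds for $f=1$, for all $N,\alpha,\beta,\kappa$ as in (1.1).*

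**Proposition 2.4.** *Fix $N\ge2$ and $0<\alpha<\beta$, and use Cartesian grids.*

*a) There are $f\in C_c^\infty(\Omega)$ and $\kappa\in(0,1)$ such that a spherical shell solves (1.2), and $\hat e_r\ge c\,r^{4/3}$ for all small $r$.*

*b) For every positive function $\varpi$ with $\varpi(r)\to0$ as $r\to0$, there are $f\in C^1_c(\Omega)$ and $\kappa\in(0,1)$ such that $\limsup_{r\to0}\hat e_r/(r\varpi(r))=\infty$.*

### 2.3 Comparison of the two methods

For $f=1$ on Cartesian grids, Theorems 2.1 and 2.3 give $\hat e_r/e_r=o(r^{1/3})$. Relaxation therefore gains a power of $r$, with no regularity hypothesis on the solution. Together with [5] and Section 7, we obtain the following sharp orders for the energy cost.

| | $N=1$ | $N\ge2$ |
|---|---|---|
| Original problem | $r$ | $r^{2/3}$ |
| Relaxed problem, $\theta_0\in BV$ | $r^2$ | $r^{4/3}$ |

### 2.4 Finite elements for the state

Suppose that the partitions form a shape-regular family of conforming simplicial meshes. Define $\mathcal J^r$ and $\hat{\mathcal J}^r$ by replacing the state with its $P_1$ Galerkin approximation on the same mesh.

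**Corollary 2.5.** *Assume (1.1). Every minimizer $\omega_r$ of $\mathcal J^r$ on $\mathcal U^r$ satisfies*
$$0\le\mathcal J(\omega_r)-I\le\mathcal J^r(\omega_r)-I\le Cr^{2/3}.$$
*Every minimizer $(\theta_r,A_r)$ of $\hat{\mathcal J}^r$ on $\hat{\mathcal U}^r$ satisfies*
$$0\le\hat{\mathcal J}(\theta_r,A_r)-I\le\hat{\mathcal J}^r(\theta_r,A_r)-I=o(r).$$
*The last bound is $Cr^{4/3}$ if some optimal proportion is in $BV$. The constants also depend on the shape regularity.*

## 3 Properties of the relaxed solutions

For $0\le\theta\le1$ and $v\in H_0^1(\Omega)$, set
$$E(\theta,v)=\int\frac{|\nabla v|^2}{\rho(\theta)}-2\int fv .$$
The Dirichlet principle gives
$$\mathcal J(\omega)=\min_vE(\chi_\omega,v),\qquad \hat{\mathcal J}(\theta,A)=\min_v\int(A\nabla v\cdot\nabla v-2fv)\ge\min_vE(\theta,v).\tag{3.1}$$
The functional $E$ is jointly convex, and its minimum under $\int\theta\le\kappa$ is $I$ ([1], [13]). In particular, the proportion and the state of any relaxed solution minimize $E$.

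Fix a minimizer $(\theta_0,u_0)$ and put $\sigma=\nabla u_0/\rho(\theta_0)$. Variations in $v$ give $-\operatorname{div}\sigma=f$. Variations in $\theta$ show that $\theta_0$ maximizes $\int\theta|\sigma|^2$. Hence, for some $t\ge0$,
$$\theta_0=1\ \text{ on }\{|\sigma|>t\},\qquad\theta_0=0\ \text{ on }\{|\sigma|<t\},\qquad t\Big(\kappa-\int\theta_0\Big)=0.\tag{3.2}$$
Let $\Phi=t^2-|\sigma|^2$. For $0\le\theta\le1$ we have
$$\Phi(\theta-\theta_0)=|\Phi||\theta-\theta_0|=\Phi^+\theta+\Phi^-(1-\theta).$$
Writing $\int fv=\int\sigma\cdot\nabla v$ and completing the square gives
$$E(\theta,v)-E(\theta_0,u_0)=\int\frac{|\nabla v-\rho(\theta)\sigma|^2}{\rho(\theta)}+\mu\int|\Phi||\theta-\theta_0|+\mu t^2\Big(\kappa-\int\theta\Big).\tag{3.3}$$
This identity does not require $\int\theta\le\kappa$. It shows that $\sigma$ is the same for all minimizers. It also shows that (3.2) and the state equation are sufficient for an admissible pair to be optimal.

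Extend $u_0$ and $f$ by odd reflections, and $\theta_0$ by even reflections, to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^N$. The field $\sigma=\nabla u_0/\rho(\theta_0)$ then satisfies $-\operatorname{div}\sigma=f$ on $\mathbb T$, and $f\in L^\infty(\mathbb T)\cap BV(\mathbb T)$.

The regularity in the next lemma is of a known type ([3], [4], [8]). We give the proof because we also need the terms containing $\Phi$.

**Lemma 3.1.** *The flux belongs to $L^\infty(\mathbb T)^N\cap H^1(\mathbb T)^N$, and for all $h\in\mathbb R^N$,*
$$\int_{\mathbb T}\Big(|\sigma(\cdot+h)-\sigma|^2+\Phi^+\theta_0(\cdot+h)+\Phi^-\big(1-\theta_0(\cdot+h)\big)\Big)\le C|h|^2.\tag{3.4}$$

**Proof.** For vectors $\xi,\xi'$ and $p,p'\in[0,1]$,
$$(\xi'-\xi)\cdot(\rho(p')\xi'-\rho(p)\xi)=\frac{\rho(p)+\rho(p')}2|\xi'-\xi|^2+\frac\mu2(p'-p)(|\xi'|^2-|\xi|^2).\tag{3.5}$$
The last term is nonnegative if both $(p,\xi)$ and $(p',\xi')$ obey the pointwise rule in (3.2).

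We have $\sigma=a(\nabla u_0)$, where $a(\xi)$ equals $\beta\xi$ for $|\xi|\le t/\beta$, equals $\alpha\xi$ for $|\xi|\ge t/\alpha$, and equals $t\xi/|\xi|$ in between. The map $a$ is Lipschitz and monotone. For $\nu>0$, let $u_\nu\in H^2(\mathbb T)$ be the mean-zero solution of
$$-\operatorname{div}(a(\nabla u_\nu)+\nu\nabla u_\nu)=f.$$
These functions are bounded in $H^1$. By (3.5),
$$\frac1\beta\int_{\mathbb T}|a(\nabla u_\nu)-\sigma|^2\le-\nu\int_{\mathbb T}\nabla u_\nu\cdot\nabla(u_\nu-u_0)\longrightarrow0\quad\text{as }\nu\to0.$$
Let $y=\pm\partial_ku_\nu$ and $L\ge t/\alpha$. Differentiate the equation and test with $(y-L)^+$. Since $a(\nabla u_\nu)=\alpha\nabla u_\nu$ on $\{y>L\}$, we get
$$\int_{\mathbb T}|\nabla(y-L)^+|^2\le\alpha^{-2}\|f\|_\infty^2\,|\{y>L\}|.$$
Stampacchia's iteration and the uniform $L^2$ bound give $y\le C$, independently of $\nu$. Thus $\sigma$ and $\nabla u_0$ are bounded.

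Let a prime now denote translation by $h$. Then
$$\int_{\mathbb T}(\sigma'-\sigma)\cdot\nabla(u_0'-u_0)=\int_{\mathbb T}(f'-f)(u_0'-u_0)\le|h|^2\,|Df|(\mathbb T)\,\|\nabla u_0\|_\infty .$$
By (3.5), the first integrand is at least $|\sigma'-\sigma|^2/\beta+\frac\mu2|\theta_0'-\theta_0||\Phi'-\Phi|$. Where $\theta_0'\ne\theta_0$ we have $\Phi\Phi'\le0$, and so $|\Phi'-\Phi|\ge|\Phi|$. This proves (3.4), and hence $\sigma\in H^1$. □

**The case $t=0$.** Here $\sigma=\alpha\nabla u_0$, so $-\alpha\Delta u_0=f$ and $\sigma\in C^{0,3/4}(\mathbb T)^N$. Let $\omega$ be the union of the cells on which $\sigma$ has no zero. Then $|\omega|\le\int\theta_0\le\kappa$, and $|\sigma|\le Cr^{3/4}$ outside $\omega$. By (3.3), $E(\chi_\omega,v)-I\le Cr^{3/2}$, both for $v=u_0$ and, in the setting of Corollary 2.5, for its nodal interpolant. All the upper bounds of Section 2 follow. Until the end of Section 5 we therefore assume $t>0$, so that $\int\theta_0=\kappa$.

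Let $\eta$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$. For $0<w\le1$, put $\eta_w=w^{-N}\eta(\cdot/w)$ and $g_w=\eta_w*g$. Since $|\nabla\eta|\le\eta$,
$$w|\nabla g_w|\le|g|_w.\tag{3.6}$$
Call a positive function $g$ *slow* if $w|\nabla g|\le Cg$. Its values at points within distance $2w$ of each other are comparable. Sums, products and quotients of slow functions are slow.

Write $\theta_w=(\theta_0)_w$, $U=(u_0)_w$ and $R=\nabla U-\rho(\theta_w)\sigma_w$, and define $\varepsilon>0$ by
$$\varepsilon(x)^2=w^2+\iint_{\mathbb R^N\times\mathbb R^N}\eta_w(x-y)\eta_w(x-y')|\sigma(y)-\sigma(y')|^2dy\,dy'.\tag{3.7}$$
All these functions are smooth. By symmetry, $U=0$ on $\partial\Omega$ and $\int\theta_w=\kappa$.

**Lemma 3.2.** *The functions $\theta_w$, $1-\theta_w$ and $\varepsilon$ are slow and uniformly bounded. Moreover,*
$$\int(\varepsilon^2+|\sigma-\sigma_w|^2)\le Cw^2,\qquad w|\nabla\sigma_w|+|R|+w|\nabla R|\le C\varepsilon,\tag{3.8}$$
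$$\theta_w\le C\varepsilon^2\quad\text{on }\{|\sigma_w|\le3t/4\},\tag{3.9}$$
$$\int\big(\Phi^+\theta_w+\Phi^-(1-\theta_w)+|\Phi|_w\,\theta_w(1-\theta_w)\big)\le Cw^2.\tag{3.10}$$

**Proof.** Slowness follows from $|\nabla\eta|\le\eta$. Boundedness and the integral estimate in (3.8) follow from Lemma 3.1. The double integral in (3.7) equals
$$2\int_{\mathbb R^N}\eta_w(x-y)|\sigma(y)-\sigma_w(x)|^2dy=2\big((|\sigma|^2)_w-|\sigma_w|^2\big)(x).\tag{3.11}$$
Applying (3.6) to $\sigma$ minus a constant vector therefore bounds $\nabla\sigma_w$. The bounds on $R$ follow from
$$R(x)=\frac\mu2\iint_{\mathbb R^N\times\mathbb R^N}\eta_w(x-y)\eta_w(x-y')(\theta_0(y)-\theta_0(y'))(\sigma(y)-\sigma(y'))\,dy\,dy'.$$
If $|\sigma_w(x)|\le3t/4$, then (3.2) gives $\theta_0(y)\le16t^{-2}|\sigma(y)-\sigma_w(x)|^2$. This yields (3.9).

The first two terms in (3.10) are bounded by integrating (3.4) against $\eta_w(h)$. The third is at most $(\Phi^+)_w\theta_w+(\Phi^-)_w(1-\theta_w)$. Its integral is bounded by integrating (3.4) against $(\eta_w*\eta_w)(h)$. □

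## 4 Proof of the estimates for the relaxed problem

**Proof of Theorem 2.1.** Let $r\le w\le1$. Define $m$ as in (3.7), with $\theta_0$ in place of $\sigma$. Then $m$ is slow and $w|\nabla\theta_w|\le Cm$. By continuity of translations in $L^2$, the quantity $V(w)=\int m^2$ tends to zero with $w$. If $\theta_0\in BV$, then $V(w)\le Cw$.

On each cell $K$, let $\theta^r=\theta_K$ be the mean of $\theta_w$. Then $\int\theta^r=\kappa$. Slowness gives $\theta^r\le C\theta_w$ and $1-\theta^r\le C(1-\theta_w)$. Hence (3.10) gives
$$\int|\Phi||\theta^r-\theta_0|\le Cw^2.$$
Choose $x_K\in K$ and put $\xi_K=\rho(\theta_K)\sigma_w(x_K)$. On $K$, let $A^r\in\mathcal K(\theta_K)$ be a constant matrix with $A^r\xi_K=\xi_K/\rho(\theta_K)$. By (3.8), the function $v=U$ satisfies
$$|\nabla v-\xi_K|\le C(\varepsilon+rm/w)\quad\text{on }K.\tag{4.1}$$
On $K$ we also have
$$A^r\nabla v\cdot\nabla v-\frac{|\nabla v|^2}{\rho(\theta_K)}\le\beta|\nabla v-\xi_K|^2,\qquad|\xi_K-\rho(\theta_K)\sigma|\le C(\varepsilon+|\sigma-\sigma_w|).$$
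Therefore (3.1) and (3.3) give
$$\hat e_r\le\int(A^r\nabla v\cdot\nabla v-2fv)-I\le C\Big(w^2+\frac{r^2}{w^2}V(w)\Big).\tag{4.2}$$
Taking $w=s\sqrt r$ gives $\limsup_{r\to0}\hat e_r/r\le Cs^2$ for every $s>0$. In the $BV$ case, take $w=r^{2/3}$. □

## 5 Proof of the estimate for the unrelaxed problem

We first construct a classical design at scale $w$, independently of the mesh.

**Proposition 5.1.** *For $0<w\le1$ there are a measurable $\chi:\Omega\to\{0,1\}$ and a Lipschitz function $v$ vanishing on $\partial\Omega$ such that*
$$|\nabla v-\rho(\chi)\sigma_w|\le C\varepsilon\quad\text{a.e.},\tag{5.1}$$
$$\Big|\int\chi-\kappa\Big|+\int|\Phi||\chi-\theta_0|\le Cw^2.\tag{5.2}$$
*For $0<r\le w$, the set $X_r$ of points $x\in\Omega$ such that $\chi$ is not constant on $\Omega\cap\overline B(x,r)$ satisfies*
$$|X_r|\le C(w^2+r/w).\tag{5.3}$$

**Proof.** *Step 1. A family of smooth proportions.* Introduce the slow functions
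$$q=\theta_w(1-\theta_w),\qquad\zeta=\frac{\varepsilon q}{\varepsilon+q},\qquad\bar q=q+\varepsilon^2,\qquad\gamma=\zeta+\varepsilon^2.$$
Since $\frac12\min(\varepsilon,q)\le\zeta\le\min(\varepsilon,q)$, they satisfy
$$\gamma\le\bar q,\qquad\gamma\le C\varepsilon,\qquad\min(\varepsilon,\bar q)+\varepsilon\bar q\le C\gamma.\tag{5.4}$$
Take a smooth $\psi:\mathbb R^N\to[0,1]$ with $\psi(\xi)=0$ for $|\xi|\le t/2$ and $\psi(\xi)=1$ for $|\xi|\ge3t/4$. For $\lambda\in[-1,1]$, put
$$\theta=\psi(\sigma_w)(\theta_w+\lambda\zeta)\in[0,1].$$
The parameter $\lambda$ will serve to adjust the volume, and all estimates are uniform in it. By (3.8) and (3.9), the function $g=\theta-\theta_w-\lambda\zeta$ satisfies $|g|+w|\nabla g|\le C\varepsilon^2$. Consequently
$$\theta\le2\theta_w,\qquad1-\theta\le2(1-\theta_w)+C\varepsilon^2,\qquad w|\nabla\theta|\le C\bar q,\tag{5.5}$$
$$\int\theta=\kappa+\lambda\int\zeta+O(w^2).\tag{5.6}$$

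Set $b=\nabla U/\rho(\theta)$ and $n=n_0(b)$. Here $n_0$ is a fixed smooth map with $n_0(\xi)=\xi/|\xi|^2$ for $|\xi|\ge t/4$. Both fields are bounded. From $b-\sigma_w=(R+\mu(\theta_w-\theta)\sigma_w)/\rho(\theta)$ we obtain
$$|b-\sigma_w|+w|\nabla b|+w|\nabla n|\le C\varepsilon.\tag{5.7}$$
By (3.8), (5.7) and slowness, there is a constant $\varepsilon_0>0$ such that each point $x$ with $\varepsilon(x)\le\varepsilon_0$ is of one of two types:

- **(A)** $|\sigma_w(x)|<t/3$, and $\theta=0$ on $B(x,2w)$.
- **(B)** $|\sigma_w(x)|\ge t/3$, and $b\cdot\sigma_w(x)/|\sigma_w(x)|\ge t/4$ on $B(x,2w)$. In particular $n\cdot b=1$ there.

The type does not depend on $\lambda$. We claim that
$$w\,|\nabla\theta-(n\cdot\nabla\theta)b|\le C\gamma.\tag{5.8}$$
The left side is at most $C\bar q$. This suffices where $\varepsilon>\varepsilon_0$, and the left side vanishes at points of type (A). At a point of type (B) we use that $\rho(\theta)b$ is a gradient:
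$$\mu(b_j\partial_i\theta-b_i\partial_j\theta)=\rho(\theta)(\partial_jb_i-\partial_ib_j).$$
Multiplying by $n_j$ and summing over $j$ bounds the left side of (5.8) by $C\varepsilon$ as well. The claim follows from (5.4).

*Step 2. The layers.* Let $\ell=\delta w$, where $0<\delta\le1$ and $2\beta\delta\|n_0\|_\infty\le1$. Until $\delta$ is fixed in Step 3, the constants do not depend on it.

Put $\Theta(x,s)=\theta(x+sn(x))$. For $|s|\le2\beta\ell$, the point $y=x+sn(x)$ is within distance $w$ of $x$, and
$$\nabla_x\Theta-b(x)\partial_s\Theta=\nabla\theta(y)-(n(x)\cdot\nabla\theta(y))\,b(x)+s\,Dn(x)^T\nabla\theta(y).$$
The last term is $O(\varepsilon\bar q/w)$. So is the error made by replacing $n(x),b(x)$ with $n(y),b(y)$. By (5.4), (5.8) and slowness,
$$\nabla_x\Theta=b(x)\,\partial_s\Theta+O(\gamma(x)/w).\tag{5.9}$$

For $k\in\mathbb Z$, define the smooth function $\tau_k$ implicitly by
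$$U(x)+\int_0^{\tau_k(x)}\rho(\Theta(x,s))\,ds=k\ell .$$
Then $|\tau_k|\le\beta|U-k\ell|$. Differentiation gives
$$\rho(\Theta(x,0))\,b+\rho(\Theta(x,\tau_k))\nabla\tau_k+\mu\int_0^{\tau_k}\nabla_x\Theta\,ds=0 .$$
Where $|U-k\ell|\le2\ell$, (5.9) shows that the last term equals $\big(\rho(\Theta(x,\tau_k))-\rho(\Theta(x,0))\big)b+O(\delta\gamma)$. Hence
$$\nabla\tau_k=-b+O(\delta\gamma)\quad\text{on }\{|U-k\ell|\le2\ell\}.\tag{5.10}$$
The variation of $\theta$ in the direction of $b$ has cancelled. This is why $\ell$ can be taken comparable to $w$.

Set
$$v_k^1=k\ell-\tau_k/\alpha,\qquad v_k^0=(k+1)\ell-\tau_{k+1}/\beta .$$
On the slab $S_k=\{k\ell\le U<(k+1)\ell\}$, define $v=\min(v_k^1,v_k^0)$. Let $\chi=1$ where $v_k^1<v_k^0$, and $\chi=0$ elsewhere in $S_k$. On this slab $\tau_k\le0\le\tau_{k+1}$, and the function $z=(v-U)/\mu$ is given by
$$z=\min\Big(\int_{\tau_k}^0(1-\Theta)\,ds,\ \int_0^{\tau_{k+1}}\Theta\,ds\Big).\tag{5.11}$$
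This expression vanishes when $U=k\ell$ or $U=(k+1)\ell$. So $z$ is Lipschitz on $\Omega$ and vanishes on $\partial\Omega$. From (5.5) and (5.10),
$$0\le z\le C\delta w\bar q,\qquad\nabla z=(\chi-\theta)b+O(\delta\gamma)\quad\text{a.e.}\tag{5.12}$$
On $\{U\in\ell\mathbb Z\}$ the second formula holds because $\nabla z=b=0$ a.e. there. Thus $\nabla v=\rho(\chi)b+O(\delta\gamma)$, which proves (5.1).

*Step 3. The volume and the interfaces.* If $x$ is of type (A), then (5.11) gives $\chi=\theta=z=0$ on $B(x,w)$. At points of type (B) we may multiply (5.12) by $n$. Where $\varepsilon>\varepsilon_0$, any bounded quantity is $O(\varepsilon^2)$. In all cases,
$$\chi-\theta=n\cdot\nabla z+O(\delta\gamma+\varepsilon^2).\tag{5.13}$$
Integrate by parts, using $|z\operatorname{div}n|\le C\delta\varepsilon\bar q\le C\delta\gamma$. We find
$$\Big|\int(\chi-\theta)\Big|\le C_1\delta\int\zeta+Cw^2.$$
We now fix $\delta$ so small that $C_1\delta\le1$, and that (5.10) gives $|\nabla(v_k^1-v_k^0)-\mu b|\le\mu t/8$ on $\{(k-1)\ell\le U\le(k+2)\ell\}$. Displaying the dependence on $\lambda$, we deduce from (5.6) that
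$$\int\chi^{\lambda=-1}\le\kappa+Cw^2,\qquad\int\chi^{\lambda=1}\ge\kappa-Cw^2.\tag{5.14}$$

Divide $\Omega$ into congruent cubes $Q$ of side comparable to $w$, with $\operatorname{diam}Q\le w$ and $\operatorname{osc}_QU\le\ell$. Call $Q$ *bad* if $\varepsilon>\varepsilon_0$ at its centre. By slowness and (3.8), the bad cubes have total measure at most $Cw^2$. If the centre is of type (A), then $\chi^\lambda=0$ on $Q$ for every $\lambda$.

Suppose the centre is of type (B). The cube meets at most two slabs. So $\chi^\lambda$ is determined on $Q$ by the signs of at most three functions $g$, each of the form $U-k\ell$ or $v_k^1-v_k^0$. Each has $|\nabla g|\le C$ on $Q$, and derivative at least $c$ in the fixed direction given by (B). Fubini's theorem yields
$$|\{x\in Q:|g(x)|\le s\}|\le Csw^{N-1}\qquad(s\ge0).\tag{5.15}$$
A point of $X_r$ lies in a bad cube, or within distance $r$ of some $\partial Q$, or in one of the sets (5.15) with $s=Cr$. This proves (5.3) for every $\lambda$.

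The functions $g$ depend continuously on $\lambda$, and their zero sets are null by (5.15). By dominated convergence, the integral of $\chi^\lambda$ over the cubes that are not bad is continuous in $\lambda$. In view of (5.14), we can therefore choose $\lambda$ with $|\int\chi-\kappa|\le Cw^2$.

*Step 4. The term containing $\Phi$.* Write
$$\int|\Phi||\chi-\theta_0|=\int\Phi(\theta-\theta_0)+\int\Phi_w(\chi-\theta)+\int(\Phi-\Phi_w)(\chi-\theta).$$
The first integral on the right is $O(w^2)$ by (5.5) and (3.10).

For the second, (3.6) and (5.7) give $w|\operatorname{div}(\Phi_wn)|\le C|\Phi|_w$. Insert (5.13) and integrate by parts. By (5.12), (3.8) and (3.10),
$$\Big|\int\Phi_w(\chi-\theta)\Big|\le C\int|\Phi|_w\,\bar q\le Cw^2 .$$

For the third, (3.11) and (5.7) give
$$\Phi-\Phi_w=(|\sigma|^2)_w-|\sigma|^2=-2b\cdot(\sigma-\sigma_w)+O(\varepsilon^2+|\sigma-\sigma_w|^2).$$
By (5.12), (3.8) and the state equation,
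$$\int(\chi-\theta)\,b\cdot(\sigma-\sigma_w)=\int\nabla z\cdot(\sigma-\sigma_w)+O(w^2)=\int z(f-f_w)+O(w^2).$$
Finally, $\|z\|_\infty\le Cw$ and $\|f-f_w\|_{L^1}\le Cw$. This completes the proof of (5.2). □

**Proof of Theorem 2.2.** Apply Proposition 5.1 with $w=r^{1/3}$. By (3.3) and (3.8), $E(\chi,v)\le I+Cw^2$.

Take the union of the cells on which $\chi\equiv1$. Its characteristic function agrees with $\chi$ outside $X_r$, and its measure is at most $\kappa+Cw^2$. Remove cells one at a time until the measure is at most $\kappa$. The resulting $\omega\in\mathcal U^r$ satisfies
$$\|\chi_\omega-\chi\|_{L^1}\le C(w^2+r/w+r^N)\le Cr^{2/3}.$$
Since $|\nabla v|\le C$, we conclude that $\mathcal J(\omega)\le E(\chi_\omega,v)\le I+Cr^{2/3}$. □

**Proof of Corollary 2.5.** The discrete costs are obtained by restricting the minima in (3.1) to $P_1$ functions. Thus $\mathcal J\le\mathcal J^r$ and $\hat{\mathcal J}\le\hat{\mathcal J}^r$. For every simplex $K$ and constant vector $\xi$, the nodal interpolant $\Pi v$ of a Lipschitz function $v$ satisfies
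$$\|\nabla\Pi v-\xi\|_{L^\infty(K)}\le C\|\nabla v-\xi\|_{L^\infty(K)}.$$
Hence $\Pi U$ satisfies (4.1), and therefore (4.2).

Now let $v$ be the function of Proposition 5.1, with $w=r^{1/3}$. Taking $\xi=0$ gives $|\nabla\Pi v|\le C$. On a simplex where $\chi$ is constant, take $\xi=\rho(\chi)\sigma_w(x_K)$ with $x_K\in K$. This shows that $\Pi v$ satisfies (5.1) outside $X_r$. Since $|X_r|\le Cr^{2/3}$, the preceding proof applies to $\Pi v$. □

## 6 Proof of the lower bounds

In this section $\theta$ is constant on the cubes of the Cartesian grid, $0\le\theta\le1$, $\int\theta\le\kappa$, and $v\in H_0^1(\Omega)$. Put $D=E(\theta,v)-I$ and $G=\nabla v-\rho(\theta)\sigma$. By (3.1), it is enough to bound $D$ from below. By (3.3),
$$D\ge\alpha\int|G|^2+\mu\int|\Phi||\theta-\theta_0|.\tag{6.1}$$
Let $[\theta](x)$ be the largest absolute jump of $\theta$ across an interior face of the cube containing $x$. Let $\Lambda(\xi)$ be the distance from $\xi$ to the union of the coordinate axes. We write $\mathbf e_i$ for the coordinate vectors.

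**Lemma 6.1.** *With $C$ depending only on $N,\alpha,\beta$ and a bound for $\|\nabla\sigma\|_{L^2}$,*
$$\int[\theta]^2\Lambda(\sigma)^2\le C(D+r^2).$$

**Proof.** Let $P$ be the box formed by two cubes whose common face $F$ is orthogonal to $\mathbf e_i$. Let $d$ be the absolute jump of $\theta$ across $F$, let $\bar\sigma$ be the mean of $\sigma$ on $P$, and put $\bar G=\nabla v-\rho(\theta)\bar\sigma$. Choose $\varphi\in C_c^\infty(P)$ with $|\nabla\varphi|\le C/r$ and $\int_F\varphi=r^{N-1}$. For $j\ne i$,
$$\mu d\,|\bar\sigma_j|\,r^{N-1}=\Big|\int_P(\bar G_j\partial_i\varphi-\bar G_i\partial_j\varphi)\Big|\le Cr^{N/2-1}\|\bar G\|_{L^2(P)}.$$
Now $\Lambda(\bar\sigma)^2\le\sum_{j\ne i}\bar\sigma_j^2$, and $\Lambda$ is Lipschitz. Poincaré's inequality therefore gives
$$d^2\int_P\Lambda(\sigma)^2\le C\int_P(|G|^2+r^2|\nabla\sigma|^2).$$
Sum over the faces and use (6.1). □

**Proof of Theorem 2.3.** *Step 1. The curl of $\sigma$ vanishes a.e. on $\{\Lambda(\sigma)=0\}$.* On $\{\Lambda(\sigma)=0,\ |\sigma|=t\}$ the flux takes finitely many values, so $\nabla\sigma=0$ a.e. there.

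Let $x_0$ be a Lebesgue point of $\sigma$, $\nabla\sigma$ and $|\nabla\sigma|^2$ with $|\sigma(x_0)|\ne t$. By (3.2) and the Poincaré and Chebyshev inequalities, $\theta_0$ equals a constant $p\in\{0,1\}$ on $B(x_0,s)$, outside a set of measure $O(s^{N+2})$. Hence
$$\|\rho(p)\sigma-\nabla u_0\|_{L^1(B(x_0,s))}=O(s^{N+2}).$$
The mollification of $\operatorname{curl}\sigma$ at $x_0$, with a standard kernel of radius $s$, is therefore $O(s)$. So $\operatorname{curl}\sigma(x_0)=0$. Compare [4].

*Step 2. The lower bound.* Let $\theta=\chi_\omega$ with $\omega\in\mathcal U^r$. By Step 1, there are indices $i\ne j$, a number $c_0>0$ and a compact set $B\subset\Omega$ of positive measure on which
$$|\partial_i\sigma_j-\partial_j\sigma_i|\ge2c_0,\qquad\Lambda(\sigma)\ge2c_0.$$
For $x\in B$ and small $\ell$, let $\Gamma_x$ be the boundary of the square $x+[0,\ell]\mathbf e_i+[0,\ell]\mathbf e_j$. For a.e. $x$, the functions $v$ and $\sigma$ are absolutely continuous on $\Gamma_x$, and Stokes' formula holds.

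As $\ell\to0$, we have $\ell^{-2}\oint_{\Gamma_x}\sigma\to\partial_i\sigma_j-\partial_j\sigma_i$ in $L^2(B)$. Also $\operatorname{osc}_{\Gamma_x}\sigma\le\int_{\Gamma_x}|\nabla\sigma|$, which tends to zero in $L^1(B)$. For small $\ell$ there is thus a set $B_\ell\subset B$, independent of $\omega$, with $|B_\ell|\ge|B|/2$ and
$$\Big|\oint_{\Gamma_x}\sigma\Big|\ge c_0\ell^2,\qquad\Lambda(\sigma)\ge c_0\ \text{ on }\Gamma_x\qquad(x\in B_\ell).$$

Take $\ell=r\lceil r^{-2/3}\rceil\ge2r$. For a.e. $x\in B_\ell$ there are two possibilities.

- The function $\theta$ is constant on $\Gamma_x$. Since $\oint_{\Gamma_x}\nabla v=0$, we get $\int_{\Gamma_x}|G|\ge c_0\ell^2/\beta$. Hence $\int_{\Gamma_x}|G|^2\ge c\ell^3\ge cr$.
- A side of $\Gamma_x$ crosses a face where $\theta$ jumps. That side fully traverses one of the two adjacent cubes. Hence $\int_{\Gamma_x}[\theta]^2\Lambda(\sigma)^2\ge c_0^2r$.

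Integrating over $B_\ell$ and using (6.1) and Lemma 6.1, we obtain
$$cr\le4\ell\int\big(|G|^2+[\theta]^2\Lambda(\sigma)^2\big)\le C\ell(D+r^2).$$
Thus $D\ge c\,r^{2/3}$ for small $r$.

*Step 3. The source $f=1$.* We adapt the use of Serrin's theorem in [13] and [4]. Suppose that $\operatorname{curl}\sigma=0$. By symmetry $\sigma$ has mean zero on $\mathbb T$, so $\sigma=\nabla Z$ with $Z\in C^1(\mathbb T)$ of mean zero. By uniqueness $Z$ is odd in each variable. Hence $-\Delta Z=1$ in $\Omega$ and $Z=0$ on $\partial\Omega$.

The maximum principle, applied to $\partial_iZ$ in half cubes, gives $(x_i-\frac12)\partial_iZ<0$ for $x_i\ne\frac12$. So the level sets $\{Z=s\}$, $0<s<\max Z$, are smooth connected radial graphs.

The function $|\nabla Z|^2$ is analytic and nonconstant in $\Omega$. Hence $\theta_0=\chi_{\{|\nabla Z|>t\}}$ a.e. Since $\kappa<1$, we have $t>0$ and $\int\theta_0=\kappa$, so both phases occur.

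Because $\nabla u_0=\rho(\theta_0)\nabla Z$, the function $u_0$ depends only on $Z$, and so does $\theta_0$. Consider the levels on which $|\nabla Z|\ge t$ everywhere, and those on which $|\nabla Z|\le t$ everywhere. These are nonempty relatively closed subsets of $(0,\max Z)$. They cover almost all of this interval, hence all of it, and so they intersect.

On some level set we therefore have $|\nabla Z|=t$. Serrin's theorem [15] states that a smooth bounded domain admitting a solution of $-\Delta Z=1$ with constant Dirichlet and Neumann data is a ball, and that $Z$ is then a radial quadratic polynomial. By analyticity, $Z$ equals this polynomial throughout $\Omega$. It cannot vanish on the whole boundary of the cube, a contradiction. □

**Proof of Proposition 2.4.** We begin with a consequence of Lemma 6.1. Let $h=kr\mathbf e_1$ with $k\in\mathbb N$. Suppose that every $x$ in a measurable set $X$ has the following properties:

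- the segment $[x,x+h]$ lies in $\Omega$, and $\Lambda(\sigma)\ge c_0$ on it;
- $\theta_0$ takes the values $0$ and $1$ at its two ends;
- $|\Phi|\ge d$ at both ends.

For such $x$,
$$1\le|\theta-\theta_0|(x)+|\theta-\theta_0|(x+h)+\sum_{l=0}^{k-1}[\theta](x+lr\mathbf e_1).$$
Squaring and integrating gives $|X|\le CD/d+Ck^2(D+r^2)$. Hence
$$D+r^2\ge c\,|X|\min(d,\ r^2/|h|^2),\tag{6.2}$$
where $c$ depends only on $N,\alpha,\beta,c_0$ and a bound for $\|\nabla\sigma\|_{L^2}$.

Let $s=s(x)$ be the distance to the centre of $\Omega$, and let $\nu=\nabla s$. Given a nonnegative $p\in C_c^2((0,\frac12))$ with $\max p>1$, define
$$\sigma=p(s)\nu,\qquad f=-\operatorname{div}\sigma,\qquad\theta_0=\chi_{\{p(s)>1\}},\qquad\kappa=\int\theta_0 .$$
The field $\rho(\theta_0)\sigma$ is the gradient of a radial function $u_0\in H_0^1(\Omega)$, and (3.2) holds with $t=1$. So $(\theta_0,u_0)$ is optimal.

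Let $\Sigma$ be the cone where $|\sqrt N\nu_i-1|<1/24$ for all $i$. Suppose that $x\in\Sigma$ stays away from the centre and that $|h|$ is small. Then $\Lambda(\sigma)\ge p/(2\sqrt N)$ on $[x,x+h]$, and
$$\tfrac{11}{12}|h|\le\sqrt N\,\big(s(x+h)-s(x)\big)\le\tfrac{13}{12}|h|.\tag{6.3}$$

a) Choose a smooth $p$ with $\{p>1\}=(s_1,s_2)$ and $p'(s_1)>0$. Take $k=\lceil r^{-1/3}\rceil$ and
$$X=\{x\in\Sigma:\ |h|/4<\sqrt N(s_1-s(x))<|h|/2\}.$$
By (6.3), inequality (6.2) applies with $d=c|h|$ and $|X|\ge c|h|$. Since $|h|$ is comparable to $r^{2/3}$, we get $D\ge c\,r^{4/3}$ for small $r$.

b) Fix $p_0\in C_c^\infty((0,\frac12);[0,1])$ with $p_0=1$ on $[\frac18,\frac14]$. Fix smooth functions $\varphi_j\ge0$ with disjoint supports in $(\frac18,\frac14)$ and $\sum_j\|\varphi_j\|_{C^2}\le\frac12$, such that each $\varphi_j$ is a positive constant on some interval $I_j$. For numbers $\ell_j$ with $1/\ell_j\in\mathbb N$, put
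$$p(s)=p_0(s)+\sum_j\ell_j^2\varphi_j(s)\sin(s/\ell_j).$$
This function is bounded in $C^2$ independently of the $\ell_j$, and $p\ge\frac12$ on $[\frac18,\frac14]$.

Take $r=r_j=\ell_j^2$ and $k=\lceil\pi\sqrt N/\ell_j\rceil$. Let $X$ consist of the points of $\Sigma$ with $s$ in the middle third of $I_j$ and $\sin(s/\ell_j)\ge\sqrt3/2$. If $\ell_j$ is small, (6.3) gives $\sin(s(x+h)/\ell_j)\le-\frac12$ on $X$. Moreover $|X|$ is bounded below independently of $\ell_j$, and $d$ may be taken to be a fixed multiple of $\ell_j^2$.

By (6.2), $\hat e_{r_j}+r_j^2\ge c_jr_j$, where $c_j>0$ is independent of all the $\ell_i$. It remains to choose each $\ell_j\le1/j$ so small that $c_j-r_j\ge j\varpi(r_j)$. □

## 7 A remark on the one-dimensional case

Remark 2.9 of [5] asks whether the unrelaxed error is $O(r)$ for $N=1$. It is, for all the costs considered there. The proof applies the sum-up rounding of mixed-integer optimal control (see Sager, Bock and Diehl [14]), in a form that respects the volume constraint.

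**Proposition 7.1.** *Let $\Omega=(0,1)$ and $f\in L^1(0,1)$. Let $F_1,F_2$ be Lipschitz on bounded subsets of $[0,1]\times\mathbb R^2$. For the cost*
$$\int_\omega F_1(x,u_\omega,u_\omega')+\int_{\Omega\setminus\omega}F_2(x,u_\omega,u_\omega')$$
*and any partition into intervals of length at most $r$, one has $e_r\le Cr$.*

**Proof.** Let $g$ be a primitive of $f$. For a proportion $\theta$, the flux and the state are
$$\sigma_\theta=\frac{\int\rho(\theta)g}{\int\rho(\theta)}-g,\qquad u_\theta(x)=\int_0^x\rho(\theta)\sigma_\theta .$$
By [5, Theorem 2.2], the infimum of the cost equals
$$\int\big(\theta F_1(x,u_\theta,\sigma_\theta/\alpha)+(1-\theta)F_2(x,u_\theta,\sigma_\theta/\beta)\big)$$
for some $\theta$ with $0\le\theta\le1$ and $\int\theta\le\kappa$.

Go through the intervals from left to right. Include an interval in $\omega$ exactly when this leaves $S(x)=\int_0^x(\theta-\chi_\omega)$ nonnegative at its right end. By induction $0\le S\le r$, so $|\omega|\le\kappa$. Integration by parts gives
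$$\Big|\int_0^x(\theta-\chi_\omega)\varphi\Big|\le Cr\|\varphi\|_{W^{1,1}}\qquad(0\le x\le1).$$
The choices $\varphi=1$ and $\varphi=g$ show that the fluxes and the states of $\theta$ and $\chi_\omega$ differ uniformly by $O(r)$. The functions $F_1(\cdot,u_\theta,\sigma_\theta/\alpha)$ and $F_2(\cdot,u_\theta,\sigma_\theta/\beta)$ belong to $W^{1,1}(0,1)$. Taking them as $\varphi$, and using the Lipschitz bounds, shows that the two costs differ by $O(r)$. □

The order $r$ is attained in the example of [5, Proposition 2.8].

## References

[1] G. Allaire. *Shape Optimization by the Homogenization Method.* Springer, New York, 2002.

[2] S. Bartels, C. Carstensen. *A convergent adaptive finite element method for an optimal design problem.* Numer. Math. 108 (2008), 359–385.

[3] C. Carstensen, S. Müller. *Local stress regularity in scalar nonconvex variational problems.* SIAM J. Math. Anal. 34 (2002), 495–509.

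[4] J. Casado-Díaz. *Smoothness properties for the optimal mixture of two isotropic materials: the compliance and eigenvalue problems.* SIAM J. Control Optim. 53 (2015), 2319–2349.

[5] J. Casado-Díaz, C. Castro, M. Luna-Laynez, E. Zuazua. *Numerical approximation of a one-dimensional elliptic optimal design problem.* Multiscale Model. Simul. 9 (2011). Statements are numbered as in the preprint of December 22, 2010.

[6] J. Casado-Díaz, C. Conca, D. Vásquez-Varas. *Numerical maximization of the p-Laplacian energy of a two-phase material.* SIAM J. Numer. Anal. 59 (2021).

[7] J. Casado-Díaz, J. Couce-Calvo, M. Luna-Laynez, J. D. Martín-Gómez. *Optimal design problems for a non-linear cost in the gradient: numerical results.* Appl. Anal. 87 (2008), 1461–1487.

[8] M. Chipot, L. C. Evans. *Linearisation at infinity and Lipschitz estimates for certain problems in the calculus of variations.* Proc. Roy. Soc. Edinburgh A 102 (1986), 291–303.

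[9] M. Chipot, S. Müller. *Sharp energy estimates for finite element approximations of non-convex problems.* In *Variations of Domain and Free-Boundary Problems in Solid Mechanics*, Kluwer, 1999.

[10] R. V. Kohn, S. Müller. *Surface energy and microstructure in coherent phase transitions.* Comm. Pure Appl. Math. 47 (1994), 405–435.

[11] R. V. Kohn, B. Wirth. *Optimal fine-scale structures in compliance minimization for a uniaxial load.* Proc. R. Soc. A 470 (2014), 20140432.

[12] A. Lorent. *An optimal scaling law for finite element approximations of a variational problem with non-trivial microstructure.* ESAIM: M2AN 35 (2001), 921–934.

[13] F. Murat, L. Tartar. *Calculus of variations and homogenization.* In *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, Boston, 1997, 139–173.

[14] S. Sager, H. G. Bock, M. Diehl. *The integer approximation error in mixed-integer optimal control.* Math. Program. 133 (2012), 1–23.

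[15] J. Serrin. *A symmetry problem in potential theory.* Arch. Rational Mech. Anal. 43 (1971), 304–318.
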